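# On the optimal convergence ball of Kurchatov's method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local theorem of Argyros for Kurchatov's method uses three Lipschitz constants $a,b,c$, and its proof gives the radius defined by $(a+b)r+8cr^2=1$. We show that the condition involving $b$ alone ensures convergence on a ball of radius $1/(7b)$. Whenever $a\ge 2b$, we find the largest ball in which the iterates are guaranteed to stay and converge. For divided differences with Lipschitz constant $p$ we obtain the equation $3pr+\frac{10}{3}cr^2=1$, which is optimal for small $c/p^2$. For separable systems in the maximum norm, which include scalar equations, the radius is at least the root of $3br+cr^2=1$, and the condition involving $c$ is needed only at the solution. Under these weaker hypotheses we find the optimal radius for all $b$ and $c$.

*2020 Mathematics Subject Classification.* 65J15, 65H10, 47J25.

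*Key words and phrases.* Kurchatov's method, Banach space, divided differences, local convergence, optimal radius.

## 1. INTRODUCTION

Let $X,Y$ be real Banach spaces, let $D\subseteq X$ be open, and let $x^*\in D$ solve

$$F(x)=0,\qquad F:D\to Y. \tag{1.1}$$

Throughout, $F$ is Fréchet-differentiable at $x^*$ and $F'(x^*)$ has a bounded inverse. For all $u,v\in D$ we are given a divided difference, that is, a bounded linear operator $[u,v]$ with $[u,v](u-v)=F(u)-F(v)$. We require $[u,u]=F'(u)$ wherever the derivative exists. Kurchatov's method [7] is

$$x_{n+1}=x_n-[2x_n-x_{n-1},x_{n-1}]^{-1}F(x_n)\qquad(n\ge0). \tag{1.2}$$

Argyros [1, Theorem 2.1] studied (1.2) under the conditions

$$\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le a\|x-x^*\|, \tag{A}$$

$$\|F'(x^*)^{-1}([x,y]-[x,x^*])\|\le b\|y-x^*\|, \tag{B}$$

$$\|F'(x^*)^{-1}([2y-x,x]-F'(y))\|\le c\|y-x\|^2. \tag{C}$$

They are imposed whenever the points involved lie in $D$. Both (A) and (C) include differentiability on $D$. We give a constant the value $\infty$ when its condition is not assumed.

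Write $U(x^*,r)$ for the open ball. Call $r$ *admissible* for a set of hypotheses if the following holds for every problem satisfying them with $U(x^*,3r)\subseteq D$: for all $x_{-1},x_0\in U(x^*,r)$, the iterates (1.2) are well defined, stay in $U(x^*,r)$ and converge to $x^*$. This is the conclusion of [1, Theorem 2.1], with the domain condition (2.30) of that paper. The largest admissible radius is called *optimal*.

The proof in [1] shows that

$$r_0=\frac{2}{a+b+\sqrt{(a+b)^2+32c}} \tag{1.3}$$

is admissible. The formula is printed there with numerator 4, which cannot be right. For $F(x)=x+x^2$ we have $(a,b,c)=(2,1,0)$, so the printed radius is $2/3$, but the step from $x_0=-1/2$ is undefined. We therefore compare with (1.3).

Following Potra [8], many authors use the stronger condition

$$\|F'(x^*)^{-1}([x,y]-[u,v])\|\le p(\|x-u\|+\|y-v\|). \tag{L}$$

It gives $a=2p$ and $b=p$, and (1.3) becomes the radius of Shakhno [10, 11]. Later work lowers the constants by means of center conditions and restricted domains [2, 4, 5], or treats nondifferentiable operators by conditions on first order divided differences [3, 6]. To our knowledge, the term $8cr^2$ behind (1.3) has not been reduced, and no optimal radius has been determined when $c>0$. Our hypotheses are needed only on $U(x^*,3r)$, so constants computed on restricted domains containing this ball can be used as well.

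We also consider the special case $y=x^*$ of (C), whose constant can be taken to satisfy $c_0\le c$:

$$\|F'(x^*)^{-1}([x^*+h,x^*-h]-F'(x^*))\|\le c_0\|h\|^2. \tag{C$_0$}$$

In Section 2 we weaken the hypotheses of [1] and obtain a radius $R\ge r_0$, which is optimal when $a\ge2b$. In Section 3 we enlarge Shakhno's radius for every $c>0$. We also show that, under (L), condition (C$_0$) is enough for order two. Section 4 gives the optimal radius for separable systems under (B) and (C$_0$), and a numerical example.

## 2. LOCAL CONVERGENCE ANALYSIS OF METHOD (1.2)

The method and all the conditions are preserved when $F$ is replaced by $F'(x^*)^{-1}F(x^*+\cdot)$. In all proofs we therefore take $Y=X$, $x^*=0$ and $F'(0)=I$.

**Lemma 2.1.** *With this normalization:*

(i) *Condition (B) implies, for all $u,v\in D$,*

$$\|[u,0]v-F(v)\|\le b\|v\|\,\|u-v\|,\qquad \|[u,v]-I\|\le b(\|u\|+\|v\|). \tag{2.1}$$

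*In particular, if $F$ is differentiable, then (A) holds with $a=2b$.*

(ii) *If (C) holds, $U(0,3r)\subseteq D$ and $\|y\|<r$, then*

$$\|F(y)-\tfrac12(I+F'(y))y\|\le\tfrac c2\|y\|^3. \tag{2.2}$$

*Proof.* (i) Since $[u,0]u=F(u)$, we have

$$([u,v]-[u,0])(u-v)=[u,0]v-F(v).$$

This gives the first inequality. Put $v=\varepsilon w$ in it, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. We get $\|[u,0]-I\|\le b\|u\|$, and the second inequality follows from (B).

(ii) Let $f\in X^*$ with $\|f\|=1$, and put $g(\theta)=f(F(\theta y))$ for $|\theta|<3$. By (C),

$$|g(\theta+h)-g(\theta-h)-2hg'(\theta)|\le2c\|y\|^3h^3$$

for small $h>0$. Thus $g'$ is a locally uniform limit of continuous functions, and is continuous. The mollifications $g_\varepsilon$ of $g$ satisfy the same inequality near $[0,1]$, so Taylor's formula gives $|g_\varepsilon'''|\le6c\|y\|^3$ there. The trapezoidal rule for $\int_0^1g_\varepsilon'$ therefore has error at most $c\|y\|^3/2$. Let $\varepsilon\to0$ and take the supremum over $f$. □

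The main local result follows.

**Theorem 2.2.** *Assume (A), (B) and (C) with $a,b\in(0,\infty]$ and $c\in[0,\infty]$, where either $b$ is finite or both $a$ and $c$ are finite. Put $\bar a=\min\{a,2b\}$ and*

$$\mu(s,t,d)=\min\{\bar at+cd^2,\ b(s+t+d)\},$$

$$\nu(s,t,d)=\min\{bt+cd^2,\ \tfrac12(\bar at+ct^2)+cd^2,\ b(s+d)\},$$

*omitting entries that contain an infinite constant. Let $R$ be the positive root of*

$$\mu(R,R,2R)+\nu(R,R,2R)=1. \tag{2.3}$$

*Then every $r\in(0,R]$ is admissible. With $t_n=\|x_n-x^*\|$ and $d_n=\|x_n-x_{n-1}\|$, we have*

$$t_{n+1}\le\frac{\nu(t_{n-1},t_n,d_n)}{1-\mu(t_{n-1},t_n,d_n)}\,t_n\qquad(n\ge0). \tag{2.4}$$

*If $c<\infty$, the R-order of convergence is at least two.*

*Moreover, if $a\ge2b$, then*

$$R=\max\left\{\frac{2}{3b+\sqrt{9b^2+32c}},\ \frac1{7b}\right\}, \tag{2.5}$$

*and this radius is optimal for every $c\in[0,\infty]$.*

*Proof.* Let $x,y\in U(0,r)$. Put $s=\|x\|$, $t=\|y\|$, $d=\|y-x\|$, $u=2y-x$ and $A=[u,x]$. Then $\|u\|\le t+d<3r$. From (A), (C) and (2.1) we get

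$$\|A-I\|\le\mu(s,t,d). \tag{2.6}$$

The vector $Ay-F(y)$ can be written in three ways:

$$\begin{aligned}Ay-F(y)&=(A-F'(y))y+([y,y]-[y,0])y\\
&=(A-F'(y))y+\tfrac12(F'(y)-I)y-\big(F(y)-\tfrac12(I+F'(y))y\big)\\
&=([u,x]-[u,0])y+\big([u,0]y-F(y)\big).\end{aligned}$$

Estimate the first line by (C) and (B), and the second by (C), (A) and (2.2). Estimate the third by (B) and (2.1), noting that $u-y=y-x$. This gives

$$\|Ay-F(y)\|\le\nu(s,t,d)\,t. \tag{2.7}$$

Let $\rho=\max\{t_{-1},t_0\}<r$. The left side of (2.3) is continuous, strictly increasing and unbounded, and it vanishes at zero. Hence $\mu_\rho+\nu_\rho<1$, where $\mu_\rho=\mu(\rho,\rho,2\rho)$ and $\nu_\rho=\nu(\rho,\rho,2\rho)$.

Suppose that $x=x_{n-1}$ and $y=x_n$ have norm at most $\rho$. By (2.6) and the Banach lemma, $A$ is invertible. Since $x_{n+1}=A^{-1}(Ay-F(y))$, estimate (2.4) follows from (2.6) and (2.7). Its factor is at most $\nu_\rho/(1-\mu_\rho)<1$. By induction the iterates stay in $U(0,r)$ and tend to zero.

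If $c<\infty$, then (2.4) and $d_n^2\le2t_n^2+2t_{n-1}^2$ give a constant $M$ such that

$$t_{n+1}\le Mt_n(t_n+t_{n-1}^2). \tag{2.8}$$

The numbers $m_n=\max\{t_n,t_{n-1}^2\}$ tend to zero and satisfy $m_{n+1}\le\max\{2M,1\}m_n^2$. Hence $t_n=O(\theta^{2^n})$ for some $\theta<1$.

For $a\ge2b$, equation (2.3) reads $\min\{3bR+8cR^2,\,7bR\}=1$, which gives (2.5). Optimality is proved in Example 2.4. □

**Remark 2.3.** The following scaling argument is used in all our examples. Let $R_*>0$. Suppose that, for $\rho>R_*$ arbitrarily close to $R_*$, some problem in the class under consideration has $x^*=0$, $U(0,4\rho)\subseteq D$ and

$$\|x_{-1}\|=\|x_0\|=\rho<\|x_1\|\le\tfrac43\rho. \tag{2.9}$$

Then no $r>R_*$ is admissible.

Indeed, choose such a $\rho<r$ and put $\lambda=\max\{1,r/\|x_1\|\}$. The operator $\lambda F(\cdot/\lambda)$, with divided differences $[u/\lambda,v/\lambda]$, satisfies the same conditions on a domain containing $U(0,3r)$. The points $\lambda x_{-1}$ and $\lambda x_0$ lie in $U(0,r)$, but the next iterate $\lambda x_1$ does not.

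Let $\ell^1_3$ denote $\mathbb R^3$ with the sum norm and standard basis $e_1,e_2,e_3$. On this space, the norm of a bilinear map is the largest norm of its values on pairs of basis vectors.

**Example 2.4.** Let $b<\infty$, $\alpha=\bar a/2\le b$ and $\rho>0$. On $\ell_3^1$ put $\ell(v)=v_1+v_2-v_3$. Let $q$ be the symmetric bilinear form of norm one with

$$q(e_1,\cdot)=-\ell,\qquad q(e_2,e_2)=1,\qquad q(e_2,e_3)=-1,\qquad q(e_3,e_3)=0.$$

Define

$$F(v)=v+\alpha q(v,v)e_3,\qquad [u,v]=I+\alpha q(u+v,\cdot)e_3,$$

with one exception. At $(u,v)=(\rho(2e_2-e_1),\rho e_1)$, add $\kappa\,\ell(\cdot)e_3$ to the divided difference, where

$$\kappa=\min\{4c\rho^2,(b+\alpha)\rho\}.$$

The result is still a divided difference, because $\ell(e_2-e_1)=0$.

Condition (A) holds since $2\alpha\le a$. Condition (B) is clear away from the exceptional pair. At that pair it reads $|\kappa-\alpha\rho|\le b\rho$, which is true. The left side of (C) vanishes except at that pair, where it equals $\kappa\le c(2\rho)^2$.

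Start from $x_{-1}=\rho e_1$ and $x_0=\rho e_2$. The first divided difference $A$ is triangular, with

$$Ae_2=e_2+(2\alpha\rho+\kappa)e_3,\qquad Ae_3=(1-2\alpha\rho-\kappa)e_3.$$

Consequently, when the denominator is positive,

$$x_1=\frac{\alpha\rho+\kappa}{1-2\alpha\rho-\kappa}\,\rho e_3. \tag{2.10}$$

If $a\ge2b$, this is equality in (2.4). Hence (2.9) holds for $\rho$ slightly larger than $R$, and $R$ is optimal.

When $c=\infty$, convergence itself can fail at distance $R$.

**Example 2.5.** On $\ell_3^1$ let $Q(v,w)=v_1w_1e_2+v_2w_2e_3+v_3w_3e_1$. Let $k$ be the antisymmetric form with

$$k(e_2,e_1)=k(e_3,e_2)=k(e_1,e_3)=1.$$

The bilinear maps $B_j=Q+k(\cdot,\cdot)e_j$ have norm one. For each $j$,

$$[u,v]w=w+bB_j(u,w)+bB_j(w,v) \tag{2.11}$$

is a divided difference of $F(v)=v+bQ(v,v)$, and it satisfies (L) with $p=b$.

Take $j=3$, $x_{-1}=\rho e_1$ and $x_0=\rho e_2$, with $4b\rho<1$. The first divided difference $A$ is invertible by (2.1), and

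$$Ae_2=e_2+4b\rho e_3,\qquad Ae_3=(1-4b\rho)e_3.$$

Thus $x_1=3b\rho^2(1-4b\rho)^{-1}e_3$. By Remark 2.3, the radius $1/(7p)$ is optimal under (L) alone.

Condition (B) survives if $j$ is allowed to depend on $u$ in (2.11). Let $\rho=1/(7b)$, and use $B_j$ at $u=\rho(2e_{j-1}-e_{j-2})$, with indices modulo 3. By cyclic symmetry the iterates are $\rho e_1,\rho e_2,\rho e_3,\rho e_1,\dots$, and they do not converge.

**Remark 2.6.** (a) We always have $R\ge r_0$. The inequality is strict if $a>2b$, if $a=2b$ and $c>\frac72b^2$, or if $a+cr_0<2b$. Unlike $r_0$, the radius $R$ does not tend to zero as $c\to\infty$ with $b$ finite.

(b) Under (L), the radius $1/(7p)$ follows directly from the triangle inequality. Lemma 2.1 is what allows (L) to be replaced by (B), which asks for no continuity in the first argument.

(c) Let $a<2b<\infty$, and let $r_1$ be the positive root of $\frac32ar+8cr^2=1$. If $4cr_1\le b+a/2$, then (2.10) shows that no radius above $r_1$ is admissible. The left side of (2.3) is at most $\frac32aR+\frac{17}2cR^2$, so $R\ge\sqrt{16/17}\,r_1$. In this range $R$ is within 3% of the optimal radius.

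## 3. LIPSCHITZ CONTINUOUS DIVIDED DIFFERENCES

The classical analysis compares $[2y-x,x]$ with $F'(y)$. Under (L) it is better to compare it with $F'$ at every point of the segment from $x^*$ to $y$.

**Theorem 3.1.** *Assume (L) with $0<p<\infty$, and assume (C) and (C$_0$) with $0\le c_0\le c\le\infty$. Let $a\le2p$ and $b\le p$ be positive constants for (A) and (B). Then:*

(i) *The admissibility statement and estimate (2.4) of Theorem 2.2 remain true when $\mu$ and $\nu$ are replaced by*

$$\min\{\mu,\ 2pt+c_0s^2\},\qquad \min\{\nu,\ pt+c(s^2+st+\tfrac13t^2)\}.$$

*In particular, $\max\{R_1,1/(7p)\}$ is admissible, where*

$$R_1=\frac{2}{3p+\sqrt{9p^2+\frac{40}3c}}. \tag{3.1}$$

(ii) *If $c_0<\infty$, then (2.8) holds and the R-order is at least two, even when $c=\infty$. Conversely, if (2.8) holds with a fixed $M$ for all pairs $x_{n-1},x_n$ near $x^*$, then (C$_0$) holds near $x^*$ with a finite constant.*

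(iii) *There is an absolute constant $K$ such that $R_1$ is optimal under (L) and (C) whenever $c\le p^2/K$.*

*Proof.* Condition (L) implies that $F$ is differentiable with a Lipschitz derivative. We keep the notation of Section 2.

(i) For $0\le\theta\le1$, the pair $(2\theta y-x,x)$ has midpoint $\theta y$. Therefore

$$\begin{aligned}\|A-F'(\theta y)\|&\le\|[2y-x,x]-[2\theta y-x,x]\|+\|[2\theta y-x,x]-F'(\theta y)\|\\&\le2p(1-\theta)t+c(s+\theta t)^2.\end{aligned}\tag{3.2}$$

For $\theta=0$ only (C$_0$) is used, and we obtain

$$\|A-I\|\le2pt+c_0s^2. \tag{3.3}$$

Since $Ay-F(y)=\int_0^1(A-F'(\theta y))y\,d\theta$, integration of (3.2) gives

$$\|Ay-F(y)\|\le\big(pt+c(s^2+st+\tfrac13t^2)\big)t.$$

The induction in Theorem 2.2 now applies with these additional bounds. At $s=t=r$ the two new entries add up to at most $3pr+\frac{10}3cr^2$, which gives (3.1).

(ii) The next iterate $z$ satisfies

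$$z=(A-I)(y-z)-(F(y)-y). \tag{3.4}$$

We have $\|z\|\le t$ by (i), and $\|F(y)-y\|\le pt^2$ by (2.1). Thus (3.3) and (3.4) give (2.8).

For the converse, fix a small $x$, put $y=\varepsilon w$, and let $\varepsilon\downarrow0$. By (L), $z/\varepsilon\to(I-[-x,x]^{-1})w$. Hence (2.8) gives $\|I-[-x,x]^{-1}\|\le M\|x\|^2$. Multiplying by the locally bounded operator $[-x,x]$ yields (C$_0$).

(iii) We construct an example on $\ell_3^1$ in three steps.

*Step 1: a divided difference for an auxiliary function.* Put $\langle\tau\rangle=\min\{\max\{\tau,0\},1\}$ and

$$\omega(\tau)=1+2\int_0^\tau(1+\langle\sigma\rangle)\,d\sigma,\qquad \psi(v)=v_1^3+\int_0^{v_2}(1-\omega(\tau))\,d\tau.$$

The function $\omega$ is convex and increasing, and equals $(1+\tau)^2$ on $[0,1]$.

For a pair $(u,v)$ let $m=(u+v)/2$ and $h=(u-v)/2$, and define

$$\eta=\tfrac12\int_{-1}^1\omega(m_2+\theta h_2)\,d\theta-\omega(m_2),\qquad J=(1+\langle\min\{m_2,h_2\}\rangle)^2,\qquad \lambda=\langle h_1\rangle^3.$$

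Since $0\le\omega''\le2$ almost everywhere and $2\le\omega'\le4$,

$$0\le\eta\le\min\{h_2^2/3,\ |h_2|/2\}. \tag{3.5}$$

Define a row vector $W$ by

$$W_1=h_1^2-\frac{\lambda}{h_1}h_2(\eta+J)+h_1h_3,\qquad W_2=-\eta+\lambda(\eta+J),\qquad W_3=-h_1^2,$$

where $\lambda/h_1=0$ for $h_1\le0$. Then

$$Wh=h_1^3-\eta h_2=\tfrac12(\psi(u)-\psi(v))-\psi'(m)h.$$

Hence $\Phi(u,v)=\psi'(m)+W$ is a divided difference of $\psi$. Its entries are Lipschitz on $[-4,4]^6$. Let $K\ge1$ be a common Lipschitz constant for them.

*Step 2: two properties of $\Phi$.* We first show that

$$\max_i|W_i|\le\|h\|^2. \tag{3.6}$$

This is clear for $W_3$. Also $|W_2|\le\max\{\eta,\lambda J\}\le(|h_1|+|h_2|)^2$.

For $W_1$, note that $0\le\lambda/h_1\le\langle h_1\rangle^2$. If $h_2\ge0$, then (3.5) gives

$$0\le h_2(\eta+J)\le\tfrac12h_2^2+h_2(1+\langle h_2\rangle)^2\le1+(1+h_2)^2.$$

The last inequality is clear for $h_2\le1$, and reduces to $(h_2-2)^2\ge0$ for $h_2\ge1$. It follows that

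$$-(|h_1|+h_2)^2\le W_1-h_1h_3\le h_1^2.$$

If $h_2<0$, then $J=1$ and

$$0\le W_1-h_1h_3\le h_1^2+|h_1h_2|+\tfrac12h_2^2.$$

In both cases $|W_1|\le(|h_1|+|h_2|)^2+|h_1h_3|$, which proves (3.6).

Secondly, $\Phi_2$ is nonincreasing in $u_2$ and in $v_2$. To see this, write

$$\Phi_2=1-(1-\lambda)(\omega(m_2)+\eta)-\lambda(\omega(m_2)-J).$$

The term $\omega(m_2)+\eta$ is the mean of $\omega$ between $u_2$ and $v_2$, so it is nondecreasing in both variables. If either variable increases at unit rate, then $\omega(m_2)$ increases at rate $1+\langle m_2\rangle$, while $J$ changes at a rate at most $1+\langle\min\{m_2,h_2\}\rangle$. So $\omega(m_2)-J$ is nondecreasing as well.

*Step 3: the operator.* Let $c\le p^2/K$ and $\rho\le1/p$. Put $P=p\rho$ and $S=c\rho^2$, so that $SK\le P$. On $(-4,4)^3$ define

$$F(v)=v+\big(P(v_2^2-2v_2v_3)+S\psi(v)\big)e_3.$$

Let $[u,v]-I$ be the matrix whose only nonzero row is the third, equal to

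$$\big(S\Phi_1,\ \ P(u_2+v_2-u_3-v_3)+S\Phi_2,\ \ -P(u_2+v_2)+S\Phi_3\big).$$

The entry $\Phi_2$ does not depend on $u_3,v_3$, and $\Phi_3$ depends only on $u_1,v_1$. Together with Step 2 and $SK\le P$, this shows that every entry of the row is $P$-Lipschitz in each of the six variables. Thus (L) holds with constant $P$. By (3.6), condition (C) holds with constant $S$.

Start from $-e_1$ and $e_2$. Then $m=e_2$ and $h=e_1+e_2$, so $\Phi_2=1$ and $\Phi_3=-1$. Also $\psi(e_2)=-4/3$. The next iterate is therefore

$$\frac{P+\frac73S}{1-2P-S}\,e_3,$$

provided that the denominator is positive. The operator $\rho F(\cdot/\rho)$ has constants $p$ and $c$, and it satisfies (2.9) for $\rho$ slightly larger than $R_1$. Remark 2.3 completes the proof. □

**Remark 3.2.** Condition (C$_0$) is strictly weaker than (C). Near zero, the function $F(x)=x+x^4\cos(1/x)$ with $F(0)=0$ satisfies (L), and (C$_0$) with $c_0=0$. Its second derivative is discontinuous at zero. By the mollification argument in Lemma 2.1, (C) would make $F''$ Lipschitz, so (C) fails.

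## 4. SEPARABLE SYSTEMS AND INTEGRAL EQUATIONS

For a differentiable real function $g$, write $g[u,v]=(g(u)-g(v))/(u-v)$ and $g[u,u]=g'(u)$. We call (1.1) a *separable system* if $X=Y=\mathbb R^N$ with the maximum norm and

$$F_i(x)=\sum_{j=1}^Nf_{ij}(x_j),\qquad [u,v]_{ij}=f_{ij}[u_j,v_j], \tag{4.1}$$

with differentiable functions $f_{ij}$. Differentiable scalar equations and quadrature discretizations of Urysohn equations have this form. The normalization of Section 2 preserves it.

**Lemma 4.1.** *Let $g$ be differentiable on $[-3\rho,3\rho]$, with $g(0)=g'(0)=0$. Put*

$$\Delta=\sup_{|u|\le3\rho,\ |v|\le\rho}|g[u,v]-g[u,0]|,\qquad \Omega(\tau)=\sup_{0\le s\le\tau}|g[s,-s]|,$$

*and suppose that $\Delta<\infty$. Then*

$$\Omega(\rho)\le\Omega(\theta\rho)+(1-\theta)\Delta\qquad(0\le\theta\le1). \tag{4.2}$$

*Moreover, for $|x|,|y|\le\rho$ and every real $z$,*

$$|g[2y-x,x](y-z)-g(y)|\le(3\Delta+\Omega(\rho))\max\{|y|,|z|\}. \tag{4.3}$$

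*Proof.* Let $q(v)=g[v,0]$. We have $q(v)=g[0,v]-g[0,0]$ and

$$(u-v)(g[u,v]-g[u,0])=v(q(u)-q(v)).$$

Hence, for $|u|\le3\rho$ and $|v|\le\rho$,

$$|q(v)|\le\Delta,\qquad |v|\,|q(u)-q(v)|\le\Delta|u-v|. \tag{4.4}$$

Since $g[s,-s]=\frac12(q(s)+q(-s))$, taking $v=\pm s$ and $u=\theta v$ gives (4.2). We also obtain $\Omega(\rho)\le\Delta$.

Put $E=g[2y-x,x]$. Then

$$E(y-z)-g(y)=(2E-q(y))\frac{y-z}2-q(y)\frac{y+z}2.$$

Since $|y-z|+|y+z|=2\max\{|y|,|z|\}$, it suffices to prove

$$|2E-q(y)|\le3\Delta+\Omega(\rho). \tag{4.5}$$

If $x=y$, then $|E-q(y)|\le\Delta$ and (4.5) follows. Otherwise, replacing $g$ by $-g(-\,\cdot)$ if necessary, assume $y\ge0$. Denote the two nodes $x$ and $2y-x$ by $l<m$. Then $l+m=2y$, $l\ge-\rho$ and $m\le3\rho$.

If $l\ge0$, then

$$(m-l)(E-q(y))=m(q(m)-q(y))+l(q(y)-q(l)).$$

By (4.4), each of the two differences of values of $q$ is at most $\Delta(m-l)/(2y)$ in modulus. Thus $|E-q(y)|\le\Delta$, and (4.5) holds.

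Now let $l=-s<0$, so that $m=2y+s$. With $o=g[s,-s]$ we have

$$T:=(y+s)(2E-q(y))=mq(m)-sq(s)-(y+s)q(y)+2so.$$

If $s\le y$, write

$$T=m(q(m)-q(y))+s(q(y)-q(s))+(y-s)q(y)+2so.$$

Using (4.4) with $v=y$, we get

$$|T|\le\Delta\Big(\frac{m(y+s)+s(y-s)}{y}+y-s\Big)+2s|o|=3(y+s)\Delta+2s|o|,$$

and $2s\le y+s$.

If $s>y$, write

$$T=m(q(m)-q(s))+2y(q(s)-q(y))+(s-y)(o-q(y))+(y+s)o.$$

Using (4.4) with $v=s$, and $|o|\le\Delta$, we get

$$|T|\le\Delta\Big(\frac{2y^2}s+2y+2s\Big)+(y+s)|o|\le(y+s)(3\Delta+|o|).$$

Both cases give (4.5). □

**Theorem 4.2.** *Assume that (1.1) is a separable system satisfying (B) with $0<b<\infty$, and (C$_0$) with $c_0\in[0,\infty]$. Define*

$$H(t)=\min_{0\le\theta\le1}\big(c_0\theta^2t^2+(1-\theta)bt\big),$$

*with $H(t)=bt$ if $c_0=\infty$. Let $R_2$ be the root of $3bR_2+H(R_2)=1$, that is,*

$$R_2=\begin{cases}\dfrac{2}{3b+\sqrt{9b^2+4c_0}},&c_0\le\frac74b^2,\\[3mm]\dfrac1{4b}+\dfrac{b}{16c_0},&c_0\ge\frac74b^2.\end{cases} \tag{4.6}$$

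*Then every $r\in(0,R_2]$ is admissible, and*

$$t_{n+1}\le(3b\rho_n+H(\rho_n))\,t_n,\qquad \rho_n=\max\{t_{n-1},t_n\}. \tag{4.7}$$

*If $c_0<\infty$, the R-order is at least two. Moreover, $R_2$ is optimal for all $b$ and $c_0$, already for $N=1$.*

*Proof.* After normalization, $F_i(x)=x_i+\sum_jg_{ij}(x_j)$ with $g_{ij}(0)=g_{ij}'(0)=0$. Let $\|x\|,\|y\|\le\rho<r$, and let $\Delta_{ij}$ and $\Omega_{ij}$ be the quantities of Lemma 4.1 for $g_{ij}$.

The operator norm is the largest absolute row sum, and the coordinates of the arguments in (B) and (C$_0$) can be chosen independently. Hence, for each $i$,

$$\sum_j\Delta_{ij}\le b\rho,\qquad \sum_j\Omega_{ij}(\theta\rho)\le c_0\theta^2\rho^2. \tag{4.8}$$

By (4.2), $\sum_j\Omega_{ij}(\rho)\le H(\rho)$. When $c_0=\infty$ we use $\theta=0$ here.

Put $\kappa=3b\rho+H(\rho)<1$. Summing (4.3) over $j$, we obtain, for every $z\in\mathbb R^N$,

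$$\|(A-I)(y-z)-(F(y)-y)\|\le\kappa\max\{\|y\|,\|z\|\}.$$

Letting $z$ tend to infinity along rays shows that $\|A-I\|\le\kappa$, so $A$ is invertible. By (3.4), the next iterate satisfies $\|z\|\le\kappa\max\{\|y\|,\|z\|\}$, and hence $\|z\|\le\kappa\|y\|$. This proves (4.7), and admissibility follows by induction.

Let $c_0<\infty$, and fix one entry $g=g_{ij}$. Applying (B) and (C$_0$) to multiples of $e_j$ shows that $q=g[\cdot,0]$ is $b$-Lipschitz and that $|g[s,-s]|\le c_0s^2$. For scalars $x,y$ with $y\ge0$ and nodes $l<m$ as in the lemma, we have

$$|g(m)-g(|l|)|\le b(m^2-l^2),\qquad |g(|l|)-g(l)|\le(m-l)c_0x^2.$$

Consequently $|g[2y-x,x]|\le2b|y|+c_0x^2$. This also holds for $y<0$ by symmetry, and for $x=y$ by (2.1). Returning to vectors,

$$\|A-I\|\le N(2b\|y\|+c_0\|x\|^2).$$

Now (3.4) and (2.1) give (2.8), and hence R-order at least two.

For optimality take $N=1$ and $F(t)=t-tq(t)$, where

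$$q(t)=bt\quad(t\ge0),\qquad q(t)=bt+2H(-t)\quad(t<0).$$

The function $H$ is continuously differentiable, with $0\le H'\le b$. Thus $F$ is differentiable and $q$ is $b$-Lipschitz, which gives (B). Also $|[s,-s]-1|=H(|s|)$, which gives (C$_0$). Starting from $x_{-1}=-\rho$ and $x_0=\rho$, we find

$$x_1=-\frac{b\rho+\frac12H(\rho)}{1-2b\rho-\frac12H(\rho)}\,\rho.$$

So (2.9) holds for $\rho$ slightly larger than $R_2$, and Remark 2.3 applies. □

For $c_0=\infty$ the last function is $t-bt|t|$, and the iterates form the 2-cycle $\pm1/(4b)$.

**Remark 4.3.** The admissibility of $R_2$ and estimate (4.7) also hold in $C[0,1]$ for the Urysohn operators of [1, Example 3.5],

$$F(x)(s)=x(s)-\int_0^1k(s,t,x(t))\,dt.$$

Here $k$ and its derivative in the last variable are assumed continuous, and divided differences are taken under the integral sign.

Indeed, the normalized operator is $x(s)+\int_0^1g(s,t,x(t))\,dt$, where $g$ has the same continuity properties as $k$. Sums over $j$ become integrals in $t$, and only (4.8) needs a comment. By uniform continuity, the suprema defining $\Delta$ and $\Omega$ are approached uniformly in $t$ along step functions of $t$. These can be made continuous, with the same bounds, by changing them on a set of arbitrarily small measure. Applying (B) and (C$_0$) to the resulting functions gives (4.8).

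**Example 4.4.** As in [1, Example 2.3], let $F(x)=e^x-1$ on $D=(-1,1)$, with $x^*=0$. We may take

$$a=e-1,\qquad b=1,\qquad c=\frac e6,\qquad p=\frac e2,\qquad c_0=\sinh1-1.$$

Here $b$ is the second divided difference of $F$ at the nodes $1,1,0$. The radii are as follows.

| Result | Constants used | Radius |
|---|---|---|
| Formula (1.3), as in [10, 11] | $p,c$ | 0.207 |
| Formula (3.1) | $p,c$ | 0.226 |
| Rheinboldt's radius $1/(3p)$ for Newton's method [9] | $p$ | 0.245 |
| Formula (1.3) | $a,b,c$ | 0.270 |
| Theorem 2.2 | $a,b,c$ | 0.275 |
| Theorem 4.2 | $b,c_0$ | 0.327 |

In each case $U(0,3r)\subseteq D$. The last radius also exceeds the value $0.299$ reported in [1], which was computed with the numerator 4.

**Remark 4.5.** Optimality refers throughout to the full conclusion of the local theorem, which includes that the iterates stay in the ball. Nonconvergent orbits at the critical distance have been exhibited only under (B) alone. We have not determined the optimal radius for $a<2b$ in Theorem 2.2, or for $p^2/K<c<\infty$ in Theorem 3.1. Nor have we determined it for separable systems that satisfy the full condition (C).

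## REFERENCES

1. Argyros, I.K.: On a quadratically convergent iterative method using divided differences of order one. *J. Korea Soc. Math. Educ. Ser. B: Pure Appl. Math.* **14** (2007), no. 3, 203–221.
2. Argyros, I.K. & George, S.: Improved convergence analysis for the Kurchatov method. *Nonlinear Funct. Anal. Appl.* **22** (2017), no. 1, 41–58.
3. Argyros, I.K. & Ren, H.: On the Kurchatov method for solving equations under weak conditions. *Appl. Math. Comput.* **273** (2016), 98–113.
4. Argyros, I.K. & Shakhno, S.: Local convergence analysis of the Gauss-Newton-Kurchatov method. arXiv:1906.03505 (2019).
5. Argyros, I.K., Shakhno, S. & Yarmola, H.: Extending the convergence domain of methods of linear interpolation for the solution of nonlinear equations. *Symmetry* **12** (2020), no. 7, 1093.
6. Hernández-Verón, M.A. & Rubio, M.J.: On the local convergence of a Newton–Kurchatov-type method for non-differentiable operators. *Appl. Math. Comput.* **304** (2017), 1–9.
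7. Kurchatov, V.A.: On a method of linear interpolation for the solution of functional equations (Russian). *Dokl. Akad. Nauk SSSR* **198** (1971), 524–526.
8. Potra, F.A.: On an iterative algorithm of order 1.839… for solving nonlinear operator equations. *Numer. Funct. Anal. Optim.* **7** (1984–85), no. 1, 75–106.
9. Rheinboldt, W.C.: An adaptive continuation process for solving systems of nonlinear equations. *Banach Center Publ.* **3** (1977), 129–142.
10. Shakhno, S.M.: On a Kurchatov's method of linear interpolation for solving nonlinear equations. *Proc. Appl. Math. Mech.* **4** (2004), 650–651.
11. Shakhno, S.M.: On the difference method with quadratic convergence for solving nonlinear operator equations (Ukrainian). *Mat. Stud.* **26** (2006), 105–110.
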